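\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{An Elementary Convergence Proof for the Cubic-Regularized\\
Random Direction Newton Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Pachal, Prashanth,
Bhatnagar and Achar on zeroth-order cubic-regularized Newton methods. With
derivative estimates formed from $2k+1$ noisy function values along a random
direction, the method finds an $\epsilon$-second-order stationary point using
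$O(\epsilon^{-(7/2+2/k)})$ measurements. Our proof rests on Newton's
interpolation formula, Taylor's theorem and the derivative tests for a minimum.
It needs no computation of finite-difference weights, no matrix concentration
inequality and no characterization of the global minimizers of the cubic model.
The original theorem is stated under a second-moment condition, but its proof
uses fourth moments. We need only third moments, and we show by an example that
second moments do not suffice. They do suffice if the algorithm uses the median
of three Hessian batches.
\end{abstract}

\textit{Keywords:} Zeroth-order stochastic optimization, random direction
stochastic approximation (RDSA), cubic regularization, Hessian estimation,
second-order stationary points.

\section{Introduction}
Many problems in simulation, control and learning have an objective that can be
observed only through noise. In zeroth-order stochastic optimization, one is
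given measurements $f(\theta,\xi)$ with mean $F(\theta)$ and wishes to solve
\begin{equation}
  \min_{\theta\in\R^d}F(\theta).
\end{equation}
For non-convex $F$, the usual goal is an approximate second-order stationary
point (SOSP), where the gradient is small and the Hessian is nearly positive
semi-definite.

Simultaneous perturbation methods estimate derivatives from a few measurements
along random directions \cite{spall92,spall00,rdsa}. Gradient estimates with bias
$O(\delta^k)$, where $\delta$ is the perturbation constant, were constructed in
\cite{gspgs} from the scalar difference formulas in
\cite[Chapter VII]{asmussen}. Pachal, Prashanth, Bhatnagar and Achar
\cite{source} obtained Hessian estimates by applying the same difference
operator twice. They inserted both estimates into the cubic-regularized Newton
method \cite{np}, and called the resulting algorithm CRZON. Their main result
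\cite[Section 4]{source} is a non-asymptotic bound for its convergence to an
$\epsilon$-SOSP.

The purpose of this paper is to prove that bound from first principles. Our
contributions are as follows.
\begin{enumerate}
\item \textbf{Estimation bounds:} One identity for polynomials gives the bias of
both estimates. Taylor's theorem for the cube of the Euclidean norm gives the
third moment of a batch average.
\item \textbf{Escaping saddle points:} We prove the main theorem of
\cite{source} under conditions weaker than those used in its original proof, and
with smaller constants in the conclusion. The complete argument is in
Sections~\ref{pf:bias}--\ref{pf:main} and invokes no result from the papers
cited here.
\item \textbf{The moment condition:} The statement printed in \cite{source}
needs some corrections, which are listed in Remark~\ref{rem:source}. In
particular, we show that it is false if the noise is only required to have a
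finite variance. A median of three Hessian batches restores the bound in that
case.
\end{enumerate}

\textbf{Related work}.
The proof in \cite{source} computes the Taylor coefficients of the Hessian
estimate from three binomial identities, and takes the gradient bounds from
\cite{gspgs}. It bounds the third moment of the Hessian error by interpolating
between a matrix concentration inequality \cite{tropp} and a fourth-moment lemma
\cite{maniyar}. It then applies two lemmas of \cite{bg} on the cubic step. The
most direct treatment of that step for random estimates that we know is due to
Chayti, Jaggi and Doikov \cite{chayti1}, see also \cite{chayti2}. These authors
reduce the analysis to the $3/2$-moment of the gradient error and the third
moment of the Hessian error, and bound the latter by matrix concentration. Both
\cite{bg} and \cite{chayti1} rely on the theorem of \cite{np} that a global
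minimizer $s$ of the cubic model satisfies $H+\frac{\alpha}{2}|s|I\succeq0$,
where $H$ is the Hessian estimate and $\alpha$ is the regularization parameter.
This is stronger than the second derivative test and needs its own proof.

We keep the summation of cubed step lengths that is common to all these works.
We do without the binomial identities, matrix concentration, the interpolation
between moments and the theorem on global minimizers. The idea that model
decrease and local optimality conditions are enough comes from the analyses with
exact derivatives in \cite{birgin,cgt}, and Lemma~\ref{lem:step} adapts it to
inexact ones. Frobenius-norm moments of the Hessian error were used for cubic
Newton methods in \cite{zhang,yang}. The moment inequality that we prove along
the way is a special case of the Marcinkiewicz--Zygmund and Rosenthal
inequalities, cf.\ \cite{pinelis}. Medians of averages go back to \cite{ny}.

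\textbf{Organization}.
Section~\ref{sec:est} describes the estimates and states their error bounds.
Section~\ref{sec:alg} presents the algorithm and the main theorem, and discusses
the moment condition. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:con} concludes.

\section{Generalized RDSA-based Gradient and Hessian Estimation}
\label{sec:est}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a
matrix. The spectral norm is $\|A\|$, so that $\|A\|\le|A|$. For a random vector
or matrix $X$, let $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsection{Estimates with $O(\delta^k)$ bias}
Fix $k\ge1$. For a function $\varphi$ on $\R$, let
$D\varphi(t)=\varphi(t+1)-\varphi(t)$. Define the operator $P$ and the weights
$w_0,\dots,w_k$ by
\begin{equation}
  P=\sum_{j=1}^k\frac{(-1)^{j+1}}{j}D^j,
  \qquad P\varphi(t)=\sum_{l=0}^k w_l\,\varphi(t+l).
\end{equation}
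In the notation of \cite{source}, $w_l=(-1)^{1-l}c_l^k/l!$. Let $\Delta$ be a
standard Gaussian vector in $\R^d$, and set $W_1=\Delta$ and
$W_2=\frac12(\Delta\Delta^T-I)$. For a vector $a$ and a symmetric matrix $A$,
\begin{equation}\label{eq:gauss}
  \E[W_1\,\Delta^Ta]=a,\qquad \E[W_2\,\Delta^TA\Delta]=A,
\end{equation}
since $\E[\Delta\Delta^T]=I$ and
$\E[\Delta\Delta^T(\Delta^TA\Delta)]=2A+\operatorname{tr}(A)I$. For
$0<\delta\le1$, the gradient and Hessian estimates at $\theta$ are
\begin{equation}\label{eq:Z}
  Z_1=\frac{W_1}{\delta}\sum_{l=0}^k w_l\,f(\theta+l\delta\Delta,\xi_l),
  \qquad
  Z_2=\frac{W_2}{\delta^2}\sum_{l,j=0}^k w_lw_j\,
      f\big(\theta+(l+j)\delta\Delta,\xi_{l+j}\big).
\end{equation}
They use $k+1$ and $2k+1$ measurements, respectively.

In iteration $n$ of the algorithm, the estimates are formed at
$\theta=\theta_{n-1}$, with $\Delta$ independent of the past. Let $\E_n$ denote
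expectation given the past. Given the past and $\Delta$, each measurement
$f(x,\xi)$ has mean $F(x)$. The measurements within one estimate may be
dependent in any way. Let $\bar G_n$ be the average of $m$ copies of $Z_1$, and
$\bar H_n$ the average of $b$ copies of $Z_2$. Given the past, the copies in each
batch are independent and identically distributed. The two batches may share
measurements.

\subsection{Estimation bounds}
\begin{assumption}\label{a:lip}
$F^*=\inf F$ is finite, and there is an $L>0$ such that
$\|\nabla^2F(x)-\nabla^2F(y)\|\le L|x-y|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{a:smooth}
$F$ is $k+2$ times differentiable, and its derivative of order $k+2$ along every
unit vector is bounded in absolute value by a constant $M$.
\end{assumption}

\begin{assumption}\label{a:noise}
There is a constant $\sigma$ such that every measurement $Y$ taken by the
algorithm, together with its perturbation $\Delta$, satisfies
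$\|(1+|\Delta|^2)Y\|_3\le\sigma$.
\end{assumption}

By H\"older's inequality, Assumption~\ref{a:noise} holds whenever $\E|Y|^p$ is
bounded for some $p>3$. Below, $C$ and $K$ denote constants that depend only on
$d,k,L,M$ and $\sigma$. Since $|W_q|\le\sqrt d\,(1+|\Delta|^2)$, the triangle
inequality in \eqref{eq:Z} gives
$\|Z_q\|_3\le\sqrt d\,\sigma\,(\sum_l|w_l|)^q\delta^{-q}$ for $q=1,2$. Centering
at most doubles this norm, so
\begin{equation}\label{eq:moments}
  \|Z_1-\E_nZ_1\|_2\le\frac{C}{\delta},\qquad
  \|Z_2-\E_nZ_2\|_3\le\frac{C}{\delta^2}.
\end{equation}

\begin{lemma}[Bias]\label{lem:bias}
Under Assumptions \ref{a:lip} and \ref{a:smooth},
\begin{equation}\label{eq:bias}
  |\E_nZ_q-\nabla^qF(\theta_{n-1})|\le C\delta^k,\qquad q=1,2.
\end{equation}
If $k=1$, the bound for $q=1$ improves to $C\delta^2$.
\end{lemma}
\begin{proof}
See Section \ref{pf:bias}.
\end{proof}

\begin{lemma}[Batch errors]\label{lem:batch}
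Let $e_n=|\bar G_n-\nabla F(\theta_{n-1})|$ and
$h_n=|\bar H_n-\nabla^2F(\theta_{n-1})|$. Under Assumptions
\ref{a:lip}--\ref{a:noise},
\begin{equation}\label{eq:batch}
  \|e_n\|_2\le K\Big(\delta^k+\frac1{\delta\sqrt m}\Big),\qquad
  \|h_n\|_3\le K\Big(\delta^k+\frac1{\delta^2\sqrt b}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Section \ref{pf:batch}.
\end{proof}

\section{Zeroth-order cubic-regularized Newton algorithm}
\label{sec:alg}
Algorithm~\ref{alg} minimizes a cubic model of $F$ in each iteration. Ties
between minimizers may be broken by any measurable rule.

\begin{algorithm}[ht]
\caption{CRZON \cite{source}}\label{alg}
\textbf{Input:} $\theta_0\in\R^d$, $\alpha>0$, $\delta\in(0,1]$ and positive
integers $m,b,N$.

\textbf{For} $n=1,\dots,N$:
\begin{enumerate}
\item Form the batch averages $\bar G_n$ and $\bar H_n$ at $\theta_{n-1}$.
\item Set $\theta_n=\theta_{n-1}+s_n$, where $s_n$ minimizes
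$\rho_n(u)=\langle\bar G_n,u\rangle+\frac12\langle\bar H_nu,u\rangle
+\frac\alpha6|u|^3$ over $\R^d$.
\end{enumerate}
\textbf{Output:} $\theta_R$, where $R$ is uniform on $\{1,\dots,N\}$ and
independent of the iterations.
\end{algorithm}

\begin{definition}[$\epsilon$-SOSP]
Fix $\gamma>0$. A random point $\theta$ is an $\epsilon$-SOSP if
$\E|\nabla F(\theta)|\le\epsilon$ and
$\E[\lambda_{\min}(\nabla^2F(\theta))]\ge-\sqrt{\gamma\epsilon}$.
\end{definition}

\begin{theorem}[Convergence to an $\epsilon$-SOSP]\label{thm:main}
Let Assumptions \ref{a:lip}--\ref{a:noise} hold, and let
$c\ge\max\{1,2K,4K^2/L\}$, with $K$ as in Lemma~\ref{lem:batch}. For
$0<\epsilon\le c^k$, run Algorithm~\ref{alg} with
\begin{equation}\label{eq:params}
  \alpha=3L,\quad \delta=\frac{\epsilon^{1/k}}{c},\quad
  N\ge\frac{12\sqrt L\,[F(\theta_0)-F^*]}{\epsilon^{3/2}},\quad
  m\ge\frac{c^4}{\epsilon^{2+2/k}},\quad
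  b\ge\frac{c^5}{\epsilon^{1+4/k}}.
\end{equation}
Then
\begin{equation}\label{eq:main}
  \E|\nabla F(\theta_R)|\le22\,\epsilon,\qquad
  \E[\lambda_{\min}(\nabla^2F(\theta_R))]\ge-13\sqrt{L\epsilon}.
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{pf:main}.
\end{proof}

Thus $\theta_R$ is a $22\epsilon$-SOSP with $\gamma=8L$. In particular,
\eqref{eq:main} implies the conclusion stated in \cite{source}, namely
\[
  \max\Big\{\sqrt{\E|\nabla F(\theta_R)|},\;
  \frac{-1}{50\sqrt L}\,\E[\lambda_{\min}(\nabla^2F(\theta_R))]\Big\}
  \le35\sqrt\epsilon .
\]

\begin{remark}[Comparison with the printed statement]\label{rem:source}
The theorem in \cite{source} is expressed through four constants. Of these,
$C_1$ and $C_3$ bound the two biases as in \eqref{eq:bias}, and $C_2/\delta^2$
and $C_4/\delta^4$ bound the two variances. Its proof also uses $C_4^2/\delta^8$
as a bound on the fourth central moment of the Hessian estimate
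\cite[Section 5.6, the line marked (f)]{source}. These bounds imply
\eqref{eq:moments} and \eqref{eq:bias}, which are all that we use of Assumptions
\ref{a:smooth} and \ref{a:noise}. Hence our proof applies whenever the constants
used in \cite{source} exist. The restriction $\epsilon\le c^k$ just says
$\delta\le1$, which is also used there. We do not need the assumption made there
that the iterates are bounded. The remaining differences are as follows.
\begin{enumerate}
\item[(i)] The noise assumption in \cite{source} bounds only second moments, and
does not imply the fourth-moment bound above. Proposition~\ref{prop:counter}
shows that the theorem is false under that assumption alone.
\item[(ii)] The factor $\frac12$ in $W_2$ is missing in \cite{source}. Without
it, the mean of $Z_2$ tends to $2\nabla^2F$ as $\delta\to0$, and $C_3$ does not
exist. We also read the derivative bound in \cite{source} as uniform in
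$\theta$, since $C_1$ and $C_3$ are.
\item[(iii)] In \cite{source}, $c=\max\{2C_1^2,8C_3^4\}$, the numerator of $m$ is
$2C_2$, and that of $b$ is at least $24C_4^2$. These choices satisfy
\eqref{eq:params} once first $C_1,C_3$ and then $C_2,C_4$ are taken large enough,
as is allowed for constants in upper bounds. The original proof needs this
freedom too, since its variance bound $C_2/(m\delta^2)$ equals
$c^2\epsilon^2/2$.
\item[(iv)] The pseudocode in \cite{source} has $1/\Delta_i$ in place of
$\Delta_i$ in the gradient estimate. This is the form used in \cite{gspgs} for
independent symmetric signs $\Delta_i=\pm1$, for which it equals $Z_1$. Our proof
covers that case, because for $Z_1$ it uses only that $\Delta$ is symmetric, has
identity covariance and has finite moments.
\end{enumerate}
\end{remark}

\begin{remark}[Sample complexity]
With the smallest $N,m,b$ allowed by \eqref{eq:params}, the number of
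measurements is
\[
  N\big((k+1)m+(2k+1)b\big)
  =O\big(\epsilon^{-(7/2+2/k)}+\epsilon^{-(5/2+4/k)}\big).
\]
For $k\ge2$ this is the bound $O(\epsilon^{-(7/2+2/k)})$ of \cite{source}. For
$k=1$ the second term dominates, and the parameters have to be changed. By the
last claim of Lemma~\ref{lem:bias}, the term $\delta^k$ in the first bound of
\eqref{eq:batch} may then be replaced by $\delta^2$. Taking $\delta$ of order
$\sqrt\epsilon$ and $m,b$ of order $\epsilon^{-3}$ gives the bounds
\eqref{eq:errors} below, which are all that the proof requires of $\delta,m,b$.
The cost is $O(\epsilon^{-9/2})$, which is within the claimed
$O(\epsilon^{-11/2})$.
\end{remark}

The next two results concern the moment condition. They are not used in the
proof of Theorem~\ref{thm:main}. We write $x\lesssim y$ for $x=O(y)$ as
$\epsilon\to0$, and $x\asymp y$ if also $y\lesssim x$.

\begin{proposition}[Second moments do not suffice]\label{prop:counter}
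Let $d=1$, $F(x)=x^2(1+x^2)^{-5/4}$ and $f(x,\xi)=F(x)+\xi$. Let all
perturbations and noise variables be independent, with $\xi$ symmetric and
$\Prob(|\xi|>t)=t^{-2.01}$ for $t\ge1$. Fix $k\ge1$ and a Lipschitz constant $L$
of $F''$. Run Algorithm~\ref{alg} with separate batches and with
\[
  \alpha=3L,\quad \delta\asymp\epsilon^{1/k},\quad
  N=\frac{12\sqrt L\,[F(\theta_0)-F^*]}{\epsilon^{3/2}},\quad
  m\asymp\epsilon^{-2-2/k},\quad b\asymp\epsilon^{-1-4/k}.
\]
There are initial points $\theta_0=\theta_0(\epsilon)\to0$ such that, whatever
the implied constants, $\E|F'(\theta_R)|/\epsilon\to\infty$ as $\epsilon\to0$.
\end{proposition}
\begin{proof}
See Section \ref{pf:counter}.
\end{proof}

Here $F$ and each of its derivatives are bounded, the noise has finite variance,
and the $N$ iterates of a run are almost surely finite. The example therefore
satisfies the assumptions printed in \cite{source}.

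\begin{proposition}[Median of three]\label{prop:median}
Replace Assumption~\ref{a:noise} by the variance bounds
$\E_n|Z_q-\E_nZ_q|^2\le\sigma^2\delta^{-2q}$, $q=1,2$. Let $\bar H_n$ be the
entrywise median of three conditionally independent averages of $b$ copies of
$Z_2$. Then Lemma~\ref{lem:batch} and Theorem~\ref{thm:main} remain valid.
\end{proposition}
\begin{proof}
See Section \ref{pf:median}.
\end{proof}

\section{Proofs}
\label{sec:proofs}
One fact about the cubed norm serves both for the batch averages and for the
cubic step. On any Euclidean space, $|x|^3$ is twice continuously differentiable,
with Hessian zero at the origin and
\begin{equation}\label{eq:cube}
  \nabla|x|^3=3|x|\,x,\qquad
  \nabla^2|x|^3=3\Big(|x|I+\frac{xx^T}{|x|}\Big)\preceq6|x|I .
\end{equation}

\subsection{Proof of Lemma \ref{lem:bias}}
\label{pf:bias}
\begin{proof}
Let $p$ be a polynomial of degree at most $k+1$. Differentiate Newton's formula
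$p(t+x)=\sum_{j=0}^{k+1}\binom xj D^jp(t)$ at $x=0$. For $j\ge1$, the derivative
of $\binom xj$ there is $(-1)^{j+1}/j$, and $D^{k+1}p$ is the constant
$p^{(k+1)}$. This gives the first of the identities
\begin{equation}\label{eq:poly}
  Pp=p'+\frac{(-1)^{k+1}}{k+1}\,p^{(k+1)},\qquad P^2p=p''.
\end{equation}
The second follows by applying the first to $Pp$, which has degree at most $k$.

Write $\theta=\theta_{n-1}$ and $\varphi(t)=F(\theta+t\delta\Delta)$. Take $p$ to
be the Taylor polynomial of $\varphi$ at $0$ of degree $k+1$. By
Assumption~\ref{a:smooth}, $|\varphi-p|\le M(2k\delta|\Delta|)^{k+2}$ on
$[0,2k]$. Hence
\[
  \E_nZ_q=\delta^{-q}\,\E_n[W_q\,P^q\varphi(0)]
         =\delta^{-q}\,\E_n[W_q\,P^qp(0)]+O(\delta^{k+2-q}).
\]
Since $p'(0)=\delta\Delta^T\nabla F(\theta)$ and
$p''(0)=\delta^2\Delta^T\nabla^2F(\theta)\Delta$, we obtain from \eqref{eq:gauss}
and \eqref{eq:poly} that
\[
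  \E_nZ_2=\nabla^2F(\theta)+O(\delta^k),\qquad
  \E_nZ_1=\nabla F(\theta)
   +\frac{(-1)^{k+1}}{(k+1)\delta}\,\E_n[\Delta\,\varphi^{(k+1)}(0)]
   +O(\delta^{k+1}).
\]
If $k=1$, the middle term in $\E_nZ_1$ vanishes, because $\Delta\,\varphi''(0)$
is odd in $\Delta$. If $k\ge2$, let $\psi(t)=F(\theta+tv)$ with $|v|=1$. By the
mean value theorem, applied $k-2$ times, $D^{k-2}\psi'''(0)=\psi^{(k+1)}(\tau)$
for some $\tau\in[0,k-2]$. As $|\psi'''|\le L$ and $|\psi^{(k+2)}|\le M$, this
gives $|\psi^{(k+1)}(0)|\le2^{k-2}L+(k-2)M$. Thus
$\varphi^{(k+1)}(0)=O((\delta|\Delta|)^{k+1})$, and the middle term is
$O(\delta^k)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:batch}}
\label{pf:batch}
\begin{proof}
Let $X_1,X_2,\dots$ be the copies of $Z_q-\E_nZ_q$ in a batch, and let
$S_i=X_1+\dots+X_i$. By conditional independence,
\begin{equation}\label{eq:orth}
  \E_n|S_i|^2=i\,\E_n|X_1|^2 .
\end{equation}
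For $q=1$, this and \eqref{eq:moments} give $\|S_m/m\|_2\le C/(\delta\sqrt m)$.
For $q=2$, Taylor's theorem with integral remainder and \eqref{eq:cube} give
\[
  |S_i|^3\le|S_{i-1}|^3+3|S_{i-1}|\langle S_{i-1},X_i\rangle
            +3|S_{i-1}|\,|X_i|^2+|X_i|^3 .
\]
Put $\nu^3=\E_n|X_1|^3$. The second term on the right has conditional mean zero.
By independence, \eqref{eq:orth} and Jensen's inequality, the third has
conditional mean at most $3\sqrt b\,\nu^3$. Summing over $i\le b$ gives
$\E_n|S_b|^3\le4b^{3/2}\nu^3$. Taking expectations and using
\eqref{eq:moments}, we get $\|S_b/b\|_3\le2C/(\delta^2\sqrt b)$. Adding the
biases \eqref{eq:bias} proves \eqref{eq:batch}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}
We first describe a single step. No probability is involved here.

\begin{lemma}\label{lem:step}
Let $\alpha=3L$ and $r_n=|s_n|$. Under Assumption~\ref{a:lip},
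\begin{align}
  F(\theta_n)-F(\theta_{n-1})
     &\le e_nr_n+\tfrac12h_nr_n^2-\tfrac13Lr_n^3,\label{eq:s0}\\
  |\nabla F(\theta_n)|&\le e_n+h_nr_n+2Lr_n^2,\label{eq:s1}\\
  -\lambda_{\min}(\nabla^2F(\theta_n))&\le h_n+4Lr_n.\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
Define the error $Q$ of the quadratic part of the model by
\begin{equation}\label{eq:split}
  F(\theta_{n-1}+u)-F(\theta_{n-1})=\rho_n(u)+Q(u)-\tfrac L2|u|^3 .
\end{equation}
Then $Q(0)=0$, $|\nabla Q(0)|=e_n$ and
$\nabla^2Q(u)=\nabla^2F(\theta_{n-1}+u)-\bar H_n$. Assumption~\ref{a:lip} and two
integrations along the segment from $0$ to $u$ give
\[
  \|\nabla^2Q(u)\|\le h_n+L|u|,\quad
  |\nabla Q(u)|\le e_n+h_n|u|+\tfrac L2|u|^2,\quad
  |Q(u)|\le e_n|u|+\tfrac{h_n}2|u|^2+\tfrac L6|u|^3 .
\]
Since $s_n$ minimizes $\rho_n$, we have $\rho_n(s_n)\le\rho_n(0)=0$,
$\nabla\rho_n(s_n)=0$ and $\nabla^2\rho_n(s_n)\succeq0$. The three claims follow
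by evaluating \eqref{eq:split}, its gradient and its Hessian at $u=s_n$, using
\eqref{eq:cube}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:params}, both $\delta^k$ and $1/(\delta\sqrt m)$ are at most
$\epsilon/c$. Also, $\delta^k\le\delta^{k/2}\le\sqrt{\epsilon/c}$ and
$1/(\delta^2\sqrt b)\le\sqrt{\epsilon/c}$. By Lemma~\ref{lem:batch} and the
choice of $c$,
\begin{equation}\label{eq:errors}
  \|e_n\|_2\le\epsilon,\qquad \|h_n\|_3\le\sqrt{L\epsilon},\qquad n=1,\dots,N.
\end{equation}
The same bounds hold at the independent index $R$. Young's inequality gives
\[
  e_nr_n\le\frac{Lr_n^3}{12}+\frac{4e_n^{3/2}}{3\sqrt L},\qquad
  \frac{h_nr_n^2}{2}\le\frac{Lr_n^3}{6}+\frac{2h_n^3}{3L^2}.
\]
Insert these into \eqref{eq:s0}, average over $n$, use $F(\theta_N)\ge F^*$, and
then take expectations. We obtain
\[
  \frac L{12}\,\E[r_R^3]
  \le\frac{F(\theta_0)-F^*}{N}+\frac{2\epsilon^{3/2}}{\sqrt L}
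  \le\frac{25\,\epsilon^{3/2}}{12\sqrt L},
\]
so that $\|r_R\|_3\le3\sqrt{\epsilon/L}$. Now \eqref{eq:s1}, \eqref{eq:s2} and
the Cauchy--Schwarz inequality yield
\[
  \E|\nabla F(\theta_R)|\le(1+3+18)\,\epsilon,\qquad
  -\E[\lambda_{\min}(\nabla^2F(\theta_R))]\le(1+12)\sqrt{L\epsilon}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}
\label{pf:counter}
The idea is that one large noise value throws the iterate from the minimum of $F$
onto a long, gentle slope, where it stays for the rest of the run.

\begin{proof}
We have $F^*=F(0)=0$, $F''(0)=2$ and $F'(x)=\frac12x(4-x^2)(1+x^2)^{-9/4}$. For
$|x|\ge3$, it follows that $xF'(x)<0$, $|F'(x)|\asymp|x|^{-3/2}$ and
$F''(x)=O(|x|^{-5/2})$. In one dimension, the cubic step satisfies
\begin{equation}\label{eq:1d}
  \bar G_ns_n\le0,\qquad
  |s_n|=\frac{\sqrt{\bar H_n^2+6L|\bar G_n|}-\bar H_n}{3L}.
\end{equation}
Let $\epsilon$ be small and $N=\lceil\epsilon^{-1/4}\rceil$. Choose $\theta_0$
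near $0$ with $12\sqrt L\,F(\theta_0)=N\epsilon^{3/2}$. Then
$|\theta_0|\asymp\epsilon^{5/8}$, so $|\theta_0|\le1/N$.

\emph{The rare events.} Consider the $i$th Hessian estimate in iteration $j$. Let
$\Delta$ be its perturbation and $\xi_{2k}$ the noise at its farthest measurement
point. Since $w_k^2=1/k^2$, this noise contributes
\[
  J_{ji}=\frac{(\Delta^2-1)\,\xi_{2k}}{2k^2b\delta^2}
\]
to $\bar H_j$. Let $A_{ji}$ be the event that $|\Delta|\le\frac12$ and
$-9L\le2+J_{ji}\le-6L$. These $Nb$ events are independent and have a common
probability $\beta\asymp(b\delta^2)^{-2.01}$. Since
$b\delta^4\asymp\epsilon^{-1}$ and $1\lesssim b\delta^2\lesssim\epsilon^{-3}$,
\[
  \epsilon^{1.03}\lesssim b\beta\lesssim\epsilon .
\]

Condition on $A_{ji}$, and consider the $2N$ errors $e_n,h_n$, with $h_j$
computed from $\bar H_j-J_{ji}$. As $F$ is bounded and the noise has finite
variance, each estimate $Z_q$ other than the conditioned one has variance
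$O(\delta^{-2q})$ given the past. The conditioned estimate contributes only
$O(1/(b\delta^2))$ in $L^2$ to $\bar H_j-J_{ji}$, and omitting one estimate
changes the mean of a batch by $O(1/b)$. By \eqref{eq:bias} and \eqref{eq:orth},
each of the $2N$ errors therefore has mean square $O(\epsilon)$. By Chebyshev's
inequality, the probability that one of them exceeds $1/N$ is
$O(N^3\epsilon)=o(1)$. The probability that another event $A_{j'i'}$ occurs is at
most $Nb\beta=o(1)$. Let $B_{ji}$ be the part of $A_{ji}$ on which neither
happens. The events $B_{ji}$ are disjoint, and $\Prob(B_{ji})\ge\beta/2$.

\emph{The iterates on $B_{ji}$.} Suppose $n<j$ and $|\theta_{n-1}|\le1/N$. Then
$|\bar G_n-2\theta_{n-1}|\le1/N+O(N^{-3})$ and $\bar H_n=2+O(1/N)$. By
\eqref{eq:1d}, $s_n=-\bar G_n/2+O(N^{-2})$, so
$|\theta_n|\le1/(2N)+O(N^{-2})\le1/N$. By induction, $|\theta_{j-1}|\le1/N$.
Hence $\bar G_j=o(1)$, and $\bar H_j$ is within $o(1)$ of $[-9L,-6L]$. Now
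\eqref{eq:1d} gives $3\le|\theta_j|\le7$.

Next, suppose $n>j$ and that $x=\theta_{n-1}$ satisfies $3\le|x|\le N^{3/5}$.
Then $1/N=o(|x|^{-3/2})$. Thus $\bar G_n$ has the sign of $F'(x)$, and
$|\bar G_n|+|\bar H_n|=O(|x|^{-3/2})$. By \eqref{eq:1d}, the step points away
from the origin and has length $O(|x|^{-3/4})$, so it increases $|x|^{7/4}$ by
$O(1)$. Since $4/7<3/5$, induction gives $3\le|\theta_n|\lesssim N^{4/7}$, and
hence $|F'(\theta_n)|\gtrsim N^{-6/7}$, for $j\le n\le N$.

Finally, sum over the events $B_{ji}$ with $j\le N/2$, for which
$\Prob(R\ge j)\ge\frac12$. This gives
\[
  \E|F'(\theta_R)|\gtrsim Nb\beta\cdot N^{-6/7}\gtrsim\epsilon^{1.03-1/28}.
\]
The exponent is smaller than $1$, which proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:median}}
\label{pf:median}
\begin{proof}
The bound on $\|e_n\|_2$ used only the variance of $Z_1$. Let $x_1,x_2,x_3$ be
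the errors of the three Hessian averages in entry $(i,j)$, and let
$v_{ij}=\E_n[x_1^2]$. The error of $\bar H_n$ in this entry is their median
$y_{ij}$. At least two of $|x_1|,|x_2|,|x_3|$ are at least $|y_{ij}|$, so
\[
  \E_n[y_{ij}^4]\le\E_n[x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2]=3v_{ij}^2 .
\]
Apply Minkowski's inequality to $h_n^2=\sum_{i,j}y_{ij}^2$, and then use
\eqref{eq:bias} and \eqref{eq:orth}. We obtain
\[
  (\E_n[h_n^4])^{1/2}\le\sqrt3\sum_{i,j}v_{ij}
  \le\sqrt3\,\Big(C^2\delta^{2k}+\frac{\sigma^2}{b\delta^4}\Big).
\]
Since $\|h_n\|_3\le\|h_n\|_4$, the bounds \eqref{eq:batch} hold. The matrix
$\bar H_n$ is symmetric, so Section~\ref{pf:main} applies without change.
\end{proof}

\section{Conclusions}
\label{sec:con}
We proved the non-asymptotic bound for CRZON from one polynomial identity, the
Hessian bound for the cubed norm, and the derivative tests for a minimum. Third
moments of the noise are enough for the algorithm with batch averages, while
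second moments are not. A median of three batches handles finite variance at the
same order of cost. We have not determined the smallest moment order between two
and three for which batch averages achieve the bound, and this is a natural
question for further work.

\end{document}
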